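# A derivative-free convergence proof for weighted iterative water-filling in cognitive radio multiple access channels

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhao and Lu introduced Algorithm AWCR to maximize the weighted sum-rate of single-antenna users who share a multi-antenna base station in a cognitive radio network. This article gives a short proof of their convergence theorem: when each water-filling subproblem is solved exactly, the objective values increase monotonically to the maximum and every limit point is optimal. The optimal solution need not be unique. The proof consists of two applications of Jensen's inequality, joined by the identity $(1+u)(1-u)=1-u^2$. It uses no fixed points, gradients or optimality conditions. As a supplement, we show that the error in the weighted sum-rate decreases geometrically and that the power of every user with positive weight converges.

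**Keywords:** Multiple access channel, Cognitive radio, Weighted sum-rate, Iterative water-filling, Convergence, Jensen's inequality

## 1 Introduction

In a cognitive radio (CR) network, secondary users may transmit in a licensed band if their interference to the primary users stays below a threshold. For the single-input multiple-output multiple access channel (SIMO-MAC), this requirement couples the users' powers through a common constraint. Iterative water-filling allocates these powers by repeatedly treating the users as parallel channels.

Outside the CR setting, this approach was developed for individual power constraints in [2] and for a sum-power constraint in [3]. The convergence proof of [3] was corrected in [4], and weighted sum-rates were treated in [5]. An $O(1/n)$ rate for the sequential algorithm of [2] was obtained in [6].

For the CR setting, He, Zhao and Lu [1] proposed Algorithm AWCR and proved its convergence without assuming a unique optimum ([1], Theorem 4.1). They regard the algorithm as a point-to-set mapping. One lemma identifies limit points with fixed points, and another identifies fixed points with optimal solutions.

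General optimization theory offers two ways to prove results of this kind. The first passes to a limit along a subsequence and then compares the first-order optimality conditions of the subproblem and the original problem. The shortest version we know is that of Razaviyayn, Hong and Luo ([7], Theorem 1); Yang and Pesavento [8] treat line searches and the broadcast channel. The second compares each step with a short move toward an optimum and controls the error through a Lipschitz gradient. It is familiar from the work of Frank and Wolfe [9] and Nesterov [10], and was applied to surrogate methods by Mairal ([11], Proposition 2.2) and to parallel subspace methods by Park [12].

In this article, we also consider the opposite move, *away* from an optimum. Concavity alone shows that this move lowers the water-filling objective. An exact identity converts the loss into a gain for the move toward the optimum. The differences from the earlier proofs are the following.

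(i) Unlike the arguments of [1, 7, 8], the proof never examines the subproblem at a limit point. It needs neither continuity of the subproblem in the current iterate nor an optimality condition.

(ii) Unlike the arguments of [9–12], it needs no gradient or Taylor estimate.

(iii) One inequality gives monotonicity, convergence and an explicit error bound.

The first of our two Jensen steps is taken from [1], and its averaging idea goes back to [3]. The comparison with a move toward an optimum comes from the second approach above. Pairing a step with its reflection is a standard device in the theory of moduli of smoothness; see Temlyakov ([13], Lemmas 1.1 and 2.1), where it is combined with gradients. Our contribution is to apply Jensen's inequality directly to the reflected points and to evaluate the reflection exactly.

Section 2 states the problem and Section 3 the algorithm. Section 4 proves the convergence theorem. Section 5 and Appendix 1 contain supplements, which that proof does not use.

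Throughout, $\dagger$ denotes the conjugate transpose, $e_j$ is the $j$th coordinate vector, and logarithms are natural. For Hermitian matrices, $\mathbf A\ge\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semi-definite.

## 2 The CR-SIMO-MAC and its weighted sum-rate

There are $K$ secondary users, with nonzero channels $\mathbf h_j\in\mathbb C^{1\times N_r}$ and gains $g_j=\mathbf h_j\mathbf h_j^\dagger$. The noise and the primary signals have a positive definite total covariance $\mathbf C_0$, with smallest eigenvalue $\lambda$. The weights satisfy $w_1\ge\dots\ge w_K\ge0$ and $w_1>0$. Put $\eta_i=w_i-w_{i+1}$, where $w_{K+1}=0$.

For a power vector $x$, the weighted sum-rate is, up to an additive constant,

$$
f(x)=\sum_{i=1}^K\eta_i\log\det\mathbf A_i(x),\qquad 
\mathbf A_i(x)=\mathbf C_0+\sum_{j=1}^i x_j\mathbf h_j^\dagger\mathbf h_j. \tag{1}
$$

Given positive limits $P_1,\dots,P_K$ and $P_t$, the problem is to maximize $f$ over the polytope

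$$
V=\Big\{x:\ 0\le x_j\le P_j\ \text{for all } j,\quad \sum_{j}g_jx_j\le P_t\Big\}.
$$

Let $f^*$ be the maximum and $V^*$ the set of optimal solutions. Define

$$
\|v\|=\frac1\lambda\sum_j g_j|v_j|,\qquad \rho=1+\frac{2P_t}{\lambda},
$$

so that $\|y-x\|\le\rho$ for all $x,y\in V$.

We use two standard matrix facts. First, $\log\det$ is concave on positive definite matrices ([14], Section 7.6). Hence $f$ is concave on the convex set $\Omega\supset V$ of all $x\in\mathbb R^K$ for which every $\mathbf A_i(x)$ is positive definite. Points of $\Omega$ may have negative coordinates.

Second, if $\mathbf B$ is positive definite, $a=\mathbf h\mathbf B^{-1}\mathbf h^\dagger$ and $s$ is real, then

$$
\det(\mathbf B+s\mathbf h^\dagger\mathbf h)=(1+as)\det\mathbf B, \tag{2}
$$

and $\mathbf B+s\mathbf h^\dagger\mathbf h$ is positive definite when $1+as>0$. Indeed, multiplying it on both sides by $\mathbf B^{-1/2}$ gives a matrix with eigenvalues $1+as,1,\dots,1$.

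## 3 Algorithm AWCR

### 3.1 The iteration

**Algorithm AWCR:** Start from any $x^{(0)}\in V$. Given $x=x^{(n)}$, perform the following steps.

1. For $1\le j\le i\le K$, compute the effective gains
$$
a_{ij}=\mathbf h_j\mathbf B_{ij}^{-1}\mathbf h_j^\dagger,\qquad \mathbf B_{ij}=\mathbf A_i(x)-x_j\mathbf h_j^\dagger\mathbf h_j .
$$

2. Choose any solution $\gamma$ of the water-filling problem
$$
\max_{y\in V}\ \sum_{i=1}^K\eta_i\sum_{j=1}^i\log(1+a_{ij}y_j). \tag{3}
$$

3. Set $x^{(n+1)}=x+\beta(\gamma-x)$, with any $\beta\in[1/K,1]$ such that
$$
f(x^{(n+1)})\ge f\big(x+(\gamma-x)/K\big). \tag{4}
$$

All iterates lie in $V$, since $V$ is convex.

**Remarks 3.1.** In [1], the initial point is $0$, and $\beta$ maximizes the objective over either $[1/K,1]$ or a four-point grid containing $1/K$. Both rules satisfy (4), as does the fixed choice $\beta=1/K$. Step 2 is exact, as in formula (27) of [1], and the method used to solve it plays no role here. The listing in [1] prints $\mathbf I$ for $\mathbf C_0$ and $\mathbf h_i$ for $\mathbf h_j$ in the effective channels. Step 1 gives the form required by identity (21) of that article.

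### 3.2 The water-filling objective

Fix $x\in V$, and put

$$
b_{ij}=\frac{a_{ij}}{1+a_{ij}x_j},\qquad 
\Phi(v)=\sum_{i=1}^K\eta_i\sum_{j=1}^i\log(1+b_{ij}v_j).
$$

Since $\mathbf B_{ij}\ge\mathbf C_0$, we have $0<b_{ij}\le a_{ij}\le g_j/\lambda$. Also,

$$
1+b_{ij}v_j=\frac{1+a_{ij}(x_j+v_j)}{1+a_{ij}x_j}.
$$

Thus step 2 maximizes $\Phi(y-x)$ over $y\in V$. Moreover, whenever all the numbers $1+b_{ij}v_j$ are positive, the second matrix fact shows that each $x+v_je_j$ lies in $\Omega$ and that

$$
\Phi(v)=\sum_{j=1}^K\big[f(x+v_je_j)-f(x)\big]. \tag{5}
$$

## 4 Convergence of Algorithm AWCR

The following is Theorem 4.1 of [1], with the meaning of convergence used in its proof written out.

**Theorem 4.1.** *For every sequence generated by Algorithm AWCR, the values $f(x^{(n)})$ are nondecreasing and converge to $f^*$. The sequence has limit points, and all of them are optimal.*

*Proof.* Write $\Delta_n=f^*-f(x^{(n)})$ and $x=x^{(n)}$. Take any $z\in V^*$, put $d=z-x$, and let $0\le\tau\le1/(2\rho)$. For each $i$ we have $\sum_{j\le i}|\tau b_{ij}d_j|\le\tau\|d\|\le1/2$, so (5) applies to both $\tau d$ and $-\tau d$.

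The point $x+(\gamma-x)/K$ is the average of the $K$ points $x+(\gamma_j-x_j)e_j$. Also, $x+\tau d$ is feasible in step 2. Hence (4), (5) and Jensen's inequality give

$$
K(\Delta_n-\Delta_{n+1})\ \ge\ \Phi(\gamma-x)\ \ge\ \Phi(\tau d). \tag{6}
$$

Next, $(K+\tau)x=\tau z+\sum_j(x-\tau d_je_j)$. Jensen's inequality therefore gives $(K+\tau)f(x)\ge\tau f^*+\sum_jf(x-\tau d_je_j)$, that is,

$$
-\Phi(-\tau d)\ \ge\ \tau\Delta_n. \tag{7}
$$

Finally, $(1+u)(1-u)=1-u^2$, and $\log(1-s)\ge-2s$ for $0\le s\le1/2$. Since $\sum_i\eta_i=w_1$,

$$
\Phi(\tau d)+\Phi(-\tau d)=\sum_{i=1}^K\eta_i\sum_{j=1}^i\log(1-\tau^2b_{ij}^2d_j^2)\ \ge\ -2w_1\tau^2\|d\|^2. \tag{8}
$$

Combining (6)–(8), we obtain

$$
K(\Delta_n-\Delta_{n+1})\ \ge\ \tau\Delta_n-2w_1\tau^2\|d\|^2. \tag{9}
$$

The case $\tau=0$ shows that $\Delta_n$ is nonincreasing, so it has a limit $\delta\ge0$. For fixed $\tau>0$, using $\|d\|\le\rho$ and letting $n\to\infty$ gives $\delta\le2w_1\rho^2\tau$. Since $\tau$ can be arbitrarily small, $\delta=0$. The last assertion follows because $V$ is compact and $f$ is continuous. □

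**Remarks 4.1.** The two lemmas of [1] now follow as consequences. If $x$ is optimal, Jensen's inequality gives

$$
\Phi(y-x)\le K\big[f(x+(y-x)/K)-f(x)\big]\le0=\Phi(0)\qquad(y\in V).
$$

Thus $\gamma=x$ is allowed, and the algorithm started at $x$ may remain there. Conversely, if it can remain at $x$, Theorem 4.1 applied to the constant sequence shows that $x$ is optimal. Hence the optimal points, the fixed points, and the limit points of runs from feasible initial points form the same set.

## 5 Error bounds and complexity analysis

Inequality (9) also bounds the number of iterations and justifies stopping when the improvement is small.

**Proposition 5.1.** *Let $M=8Kw_1\rho^2$. Every run of Algorithm AWCR satisfies*

$$
\Delta_n^2\le M\big[f(x^{(n+1)})-f(x^{(n)})\big]\quad(n\ge0),\qquad \Delta_n\le M/n\quad(n\ge1).
$$

*Proof.* We have $f(x^{(n)})\ge f(0)$, and $\log\det(\mathbf I+\mathbf X)\le\operatorname{Tr}\mathbf X$ for $\mathbf X\ge0$. Hence, for $z\in V^*$,

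$$
\Delta_n\le f(z)-f(0)\le w_1\|z\|\le w_1\rho.
$$

We may therefore take $\tau=\Delta_n/(4w_1\rho^2)$ in (9), which gives the first bound. As long as $\Delta_{n+1}>0$, that bound implies $1/\Delta_{n+1}-1/\Delta_n\ge1/M$. Summation gives the second. □

Linear convergence was observed numerically in [1]. The next proposition proves it, with constants depending on the problem data, and treats the power vectors themselves.

**Proposition 5.2.** *For each instance of the problem there is $q\in(0,1)$ such that every run of Algorithm AWCR satisfies $\Delta_n\le q^n\Delta_0$. For every $j$ with $w_j>0$, the power $x_j^{(n)}$ converges geometrically. If all weights are positive, or if step 2 always assigns zero power to users of zero weight, then $x^{(n)}$ converges to a single optimal solution.*

*Proof.* See Appendix 1. □

The condition in the last assertion cannot be omitted. Take $K=2$, $N_r=1$, $\mathbf h_1=\mathbf h_2=\mathbf C_0=1$, $(w_1,w_2)=(1,0)$, $P_1=1$ and $P_2=P_t=2$. Then $f(x)=\log(1+x_1)$. Every point $(1,s)$ with $0\le s\le1$ solves (3), and the rule of [1], which selects the largest maximizing $\beta$, gives $\beta=1$. The iterates may thus alternate between $(1,0)$ and $(1,1)$. In full generality, convergence must therefore be understood as in Theorem 4.1.

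## 6 Conclusion

The convergence theorem for Algorithm AWCR follows from the concavity of $\log\det$ and the rank-one determinant formula. Jensen's inequality bounds both the gain of the actual step and the loss of a step away from an optimum, and a difference of squares connects the two. The proof allows non-unique optima, any choice among exact water-filling solutions, and every scale factor in $[1/K,1]$ that does at least as well as $1/K$.

## Appendix 1

### Proof of Proposition 5.2

We follow the error-bound approach of Luo and Tseng [15]. The required case of Hoffman's bound [16] is proved directly. Distances are measured in the norm $\|\cdot\|$. Let $\Lambda$ be the sum of $P_t$ and the largest eigenvalue of $\mathbf C_0$, so that $\mathbf A_i(x)\le\Lambda\mathbf I$ on $V$.

*Distance to the optimal set.* Fix $z_0\in V^*$. For $x\in V$, put $\mathbf E_i=(\mathbf A_i(x)-\mathbf A_i(z_0))/2$. The real and imaginary parts of the entries of those $\mathbf E_i$ with $\eta_i>0$ are finitely many affine functions of $x$. Let $\ell(x)$ be the sum of their absolute values. If $\ell(x)=0$, then $x\in V^*$.

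The signs of these functions divide $V$ into finitely many polytopes, on each of which $\ell$ is affine. Choose $\kappa>0$ such that

$$
\operatorname{dist}(x,V^*)\le\kappa\,\ell(x) \tag{10}
$$

at all the finitely many vertices of these polytopes. The left side is convex, because $V^*$ is convex. Hence (10) holds throughout $V$.

Let $m=(x+z_0)/2$, and let $\mu_{ik}$ be the eigenvalues of $\mathbf A_i(m)^{-1/2}\mathbf E_i\mathbf A_i(m)^{-1/2}$. They lie in $(-1,1)$, since both matrices $\mathbf A_i(m)\pm\mathbf E_i$ are positive definite. With $\|\cdot\|_F$ denoting the Frobenius norm,

$$
\begin{aligned}
f^*-f(x)&\ge2f(m)-f(x)-f(z_0)=-\sum_{i,k}\eta_i\log(1-\mu_{ik}^2)\\
&\ge\sum_{i,k}\eta_i\mu_{ik}^2\ \ge\ \Lambda^{-2}\sum_i\eta_i\|\mathbf E_i\|_F^2 .
\end{aligned}
$$

By the Cauchy–Schwarz inequality, the last expression is at least a fixed positive multiple of $\ell(x)^2$. Together with (10), this gives a constant $D>0$ such that

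$$
\operatorname{dist}(x,V^*)^2\le D\,[f^*-f(x)]\qquad(x\in V). \tag{11}
$$

*Objective values.* In (9), take $z$ to be an optimal point nearest to $x^{(n)}$, and take $\tau=\min\{1/(2\rho),\,1/(4w_1D)\}$. By (11), $K(\Delta_n-\Delta_{n+1})\ge\tau\Delta_n/2$. The first assertion follows with $q=1-\tau/(2K)$.

*Powers.* Put $x=x^{(n)}$ and $v=\gamma-x$. Step 2 gives $\Phi(v)\ge\Phi(v/2)$. By (6),

$$
K\Delta_n\ge\Phi(v)\ge2\Phi(v/2)-\Phi(v)=-\sum_{i=1}^K\eta_i\sum_{j=1}^i\log(1-r_{ij}^2),
$$

where

$$
r_{ij}=\frac{b_{ij}v_j}{2+b_{ij}v_j}=\frac{v_j}{2/a_{ij}+x_j+\gamma_j}.
$$

Since $\mathbf B_{ij}\le\Lambda\mathbf I$, we have $a_{ij}\ge g_j/\Lambda$. Using $-\log(1-r^2)\ge r^2$ and $\sum_{i\ge j}\eta_i=w_j$, we obtain

$$
\sum_{j=1}^K\frac{w_jv_j^2}{4(\Lambda/g_j+P_j)^2}\le Kq^n\Delta_0 .
$$

If $w_j>0$, then $|x_j^{(n+1)}-x_j^{(n)}|\le|v_j|=O(q^{n/2})$, so $x_j^{(n)}$ converges geometrically. If $w_j=0$ and step 2 always chooses $\gamma_j=0$, then $0\le x_j^{(n+1)}\le(1-1/K)x_j^{(n)}$, so $x_j^{(n)}\to0$. Under either condition in the last assertion, all coordinates therefore converge, and the limit is optimal by Theorem 4.1. □
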